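\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cF{\mathcal{F}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}}
\newcommand{\eop}{\hfill\qedsymbol}

\begin{document}

\title{Cash-Flow Based Inventory Management over Long Horizons:\\
A Closed-Form Limit Policy and the Value of Credit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small firm that finances inventory with loans pays more interest on its debt than it earns on its cash. We study the model of Katehakis, Melamed and Shi, in which such a firm maximizes its expected capital after $N$ periods, and solve it as $N$ grows. We assume stationary costs, a positive deposit rate, and i.i.d.\ demand that can be arbitrarily small. For every positive interest spread, the optimal order converges to a closed-form rule that never borrows: stock the newsvendor quantity, but no more than the interest on the remaining cash can carry. If the initial stock already exceeds this cap, the optimal expected capital tends to $-\infty$ at the loan rate. For a firm short of capital, the perfect-market value is attained asymptotically if and only if the spread times the horizon tends to zero. The same rule is exactly optimal over an infinite horizon when bankruptcy must be avoided. When demand has no atom at zero and the holding cost is positive, we determine the sharp exponents of the value of credit and of the value of accepting a small bankruptcy probability. In particular, if the demand density is positive and continuous at zero, a startup without capital loses the equivalent of $(c+o(1))\sqrt N$ periods, with $c$ explicit. Its expected capital under the known myopic policies tends to $-\infty$. Finally, we give the long-run debt capacity for dependent, non-stationary demand with a guaranteed minimum.
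\end{abstract}

\section{Introduction}\label{S:intro}

A young retailer often sees more demand than it can afford to serve. If its margin exceeds the loan rate, borrowing to buy stock is profitable on average. On the other hand, a run of weak sales leaves it with holding costs and interest that must be paid with further loans. How much such a firm should borrow, and what access to credit is worth to it, are basic questions at the interface of operations and finance.

\citet{KMS} pose these questions in a periodic review model with lost sales and zero lead time. In each period the firm chooses a stock level and pays for its order. It deposits spare cash at rate $i$, or borrows the shortfall at rate $\ell>i$. Demand then arrives, and unsold units are carried forward at a holding cost $h$ per unit of purchase cost. The objective is the expected capital after $N$ periods. They describe the optimal policy by two thresholds, which are implicit functions of the firm's \emph{net worth} $\xi$ and are found from a two-dimensional dynamic program. In their experiments with uniform demand and up to twelve periods, a myopic policy that borrows freely is within $0.3\%$ of optimal. They leave the analysis of bankruptcy risk open.

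The main contribution of this paper is the solution of the stationary model over long horizons, together with the solution of its small-bankruptcy-risk counterpart. We assume that $i>0$ and that demand is i.i.d.\ and can be arbitrarily small. The full assumptions are in \S\ref{S:model}. Let $\beta$ be the newsvendor quantity at the deposit rate. Both problems lead to the rule
\begin{equation}\label{E:rule0}
\text{order up to }\ \min\Big\{\beta,\ \frac{i}{i+h}\,\xi\Big\}.
\end{equation}
The second term is the largest stock whose holding cost is covered by the interest on the remaining cash. Our results are as follows.

\begin{enumerate}
\item[a)] Rule (\ref{E:rule0}) is exactly optimal among infinite horizon policies that never go bankrupt; cf.\ Theorem \ref{T:safe}.

\item[b)] A risk-neutral firm with unlimited credit and no bankruptcy constraint adopts the same rule as $N\to\infty$, however small the spread $\ell-i$ is. If its initial stock exceeds the cap in (\ref{E:rule0}), its optimal expected capital is of order $-(1+\ell)^N$; cf.\ Theorem \ref{T:limit}.

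\item[c)] For a firm that is within the cap but whose cap is below $\beta$, financing is asymptotically irrelevant if and only if $N(\ell-i)\to0$; cf.\ Theorem \ref{T:MM}.

\item[d)] If $h>0$ and demand has no atom at zero, we find the sharp exponent of the gain over rule (\ref{E:rule0}), both for long horizons and for a small admissible bankruptcy probability. No regularity of the demand distribution is needed. The case of a startup with no capital has its own exponent; cf.\ Theorems \ref{T:rate} and \ref{T:startup}.
\end{enumerate}

The reason for b) is that a successful firm ends up growing at the deposit rate, while a debt that cannot be serviced grows at the loan rate. Any fixed probability of such a debt spiral eventually outweighs all operating profit. It follows that the myopic policies fail over long horizons, and that the myopic lower bound on the thresholds stated in \citet{KMS} does not hold in general. In their own example, the policy that is within $0.3\%$ of optimal for $N=12$ has negative expected capital for every $N\ge116$.

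The paper proceeds as follows. Section \ref{S:lit} discusses earlier work, and Section \ref{S:model} sets up the model. Section \ref{S:safe} solves the problem without bankruptcy risk, and Section \ref{S:long} the long horizon problem. Section \ref{S:bounds} treats the myopic policies and the sharp bounds. Section \ref{S:num} gives a numerical example, Section \ref{S:ext} gives extensions, and Section \ref{S:end} concludes. The proofs are in the appendix.

\section{Literature Review}\label{S:lit}

In a perfect capital market, operating decisions can be separated from financing \citep{MM}. In our model this is the case $\ell=i$, where a myopic base-stock policy is optimal over an infinite horizon by the argument of \citet{Veinott}. Two strands of work on imperfect markets are relevant here.

The first strand concerns inventory control with limited capital. \citet{Archibald} compare survival-maximizing and profit-maximizing policies for a startup. \citet{LSS} coordinate inventory with dividends and capital subscriptions. \citet{ChenRossi} add a fixed ordering cost to a cash constraint, and \citet{Fu} study loans secured by inventory.

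The closest papers are \citet{Chao}, \citet{Gong} and \citet{KMS}, all of which take a fixed finite horizon. In the first, borrowing is forbidden, and the retailer stocks as near to a critical level as its capital permits. For $h=0$, rule (\ref{E:rule0}) has this form. The other two allow borrowing and obtain order-up-to levels that depend implicitly on net worth. We keep the option to borrow and show that the firm gives it up. We are not aware of an earlier determination of the long horizon limit of this model or of its rate of convergence.

The second strand concerns solvency when wealth bears interest. Ruin with different borrowing and lending rates is studied in insurance; see \citet{ES}. For finite Markov decision processes with one interest rate, \citet{Brazdil} show that almost sure solvency is a worst-case property, and they exploit the amplification of a small amount of extra wealth by interest. Both ideas are used in \S\ref{S:safe}. In consumption theory, worst-case income determines a natural debt limit \citep{Aiyagari}, and a consumer with unbounded marginal utility does not borrow if income can vanish \citep{Carroll}. Our firm is risk neutral, and its limit is produced by the spread. Convergence of optimal policies with the horizon is known in portfolio theory as a turnpike property; see \citet{Guasoni}. Finally, estimates over geometrically spaced scales are standard for small deviations of discounted sums; see \citet{Aurzada}. In \S\ref{S:bounds} we apply them to a controlled process, where the spacing itself has to be optimized.

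\section{Model Formulation}\label{S:model}

We use the stationary version of the model in \citet{KMS}. Money is measured in product units, so the unit ordering cost is $1$. The selling price is $p$, the holding cost is $h\ge0$, and the terminal salvage value is $s\le1$. The interest rates satisfy $0<i<\ell<p-1$. Write
\[
R=1+i,\qquad L=1+\ell,\qquad \Lambda=L/R,\qquad a=p-1+h,\qquad \lambda=\frac{i}{i+h}.
\]
The demands $D_0,D_1,\dots$ are i.i.d.\ and nonnegative, with distribution function $F$ and finite mean $\mu$. Let $\cF_n$ be the $\sigma$-field generated by $D_0,\dots,D_{n-1}$.

At the start of period $n$ the firm has inventory $x_n\ge0$ and cash $y_n$, which is negative when it is in debt. Its net worth is $\xi_n=x_n+y_n$, and the initial state is $(x_0,\xi_0)=(x,\xi)$. A \emph{policy} is a sequence of integrable, $\cF_n$-measurable stock levels $z_n\ge x_n$. Define the operating profit, net of the opportunity cost of capital, by
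\[
\pi(z,D)=a\min\{z,D\}-(i+h)z,\qquad \bar\pi(z)=\bE\,\pi(z,D).
\]
The inventory flow and the cash flow give
\begin{equation}\label{E:dyn}
x_{n+1}=(z_n-D_n)^+,\qquad
\xi_{n+1}=R\xi_n+\pi(z_n,D_n)-(\ell-i)(z_n-\xi_n)^+ .
\end{equation}
Here $(z_n-\xi_n)^+$ is the loan in period $n$. With $N$ periods, the terminal capital and the optimal value are
\[
W_N=\xi_N+(s-1+h)x_N,\qquad V_N(x,\xi)=\sup\bE\,W_N .
\]
Note that the subscript of $V_N$ is the length of the horizon. An $N$-period policy is extended to all $n$ by placing no further orders.

Except in Theorem \ref{T:general}, we assume throughout that
\begin{equation}\label{E:ass}
F(t)>0\ \text{ for all }t>0,\qquad
\bar\pi\text{ has a unique maximizer }\beta\text{ on }[0,\infty),\qquad \beta>0 .
\end{equation}
The level $\beta$ is the $(p-R)/a$ quantile of demand. Gamma, lognormal and $\mathcal U[0,b]$ demands satisfy (\ref{E:ass}), and atoms are allowed. Put
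\[
\xi^*=\beta/\lambda,\qquad w^*=\bar\pi(\beta)/i .
\]
In a perfect market, a firm with $x\le\beta$ has present value $\xi+w^*$.

Define the \emph{deficit} in period $n$ as $u_n=z_n/\lambda-\xi_n$. Equation (\ref{E:dyn}) yields
\begin{align}
\xi_{n+1}&\le R\xi_n+\pi(z_n,D_n)=\xi_n-iu_n+a\min\{z_n,D_n\},\label{E:dep}\\
\xi_{n+1}&\le L\xi_n+a\min\{z_n,D_n\}-(\ell+h)z_n .\label{E:loan}
\end{align}
Equality holds in (\ref{E:dep}) if $z_n\le\xi_n$, and in (\ref{E:loan}) if $z_n\ge\xi_n$.

To discuss bankruptcy, fix a debt limit $M>0$ and let
\[
\tau=\min\{n:\xi_n\le-M\},\qquad X=\lim_{n\to\infty}R^{-(n\wedge\tau)}\xi_{n\wedge\tau},\qquad J=\bE X .
\]
Thus $J$ is the present value of the firm, including any loss at liquidation. Since $\pi(z,D)\le pD$, the limit exists in $[-\infty,\infty)$, and monotone convergence gives
\begin{equation}\label{E:J}
J=\xi+\sum_{n\ge0}R^{-n-1}\bE\big[\bar\pi(z_n)-(\ell-i)(z_n-\xi_n)^+;\ n<\tau\big].
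\end{equation}
The best value with bankruptcy probability at most $\eta$ is
\[
U_\eta(x,\xi)=\sup\{J:\ \bP(\tau<\infty)\le\eta\}.
\]
In the problem defining $V_N$ nothing happens at time $\tau$, and debt continues to compound.

\section{The Problem without Bankruptcy Risk}\label{S:safe}

Call a state \emph{solvent} if $x\le\lambda\xi$. This says that $hx\le iy$, so that interest pays the holding cost even if nothing is sold. The \emph{covered base-stock policy} is
\[
z^\circ(x,\xi)=\max\big\{x,\ \min\{\beta,\lambda\xi\}\big\}.
\]
If $u_n\le0$, no loan is taken, and (\ref{E:dep}) holds with equality. Hence
\begin{equation}\label{E:mono}
u_n\le0\quad\Longrightarrow\quad \xi_{n+1}\ge\xi_n+a\min\{z_n,D_n\}\ \text{ and }\ x_{n+1}\le\lambda\xi_{n+1}.
\end{equation}
From a solvent state, therefore, the policy $z^\circ$ never borrows and never loses net worth. Denote its value $J$ by $U(x,\xi)$. This value depends on neither $\ell$ nor $M$.

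To compute it, let $r(\xi)=\bar\pi(\min\{\beta,\lambda\xi\})$ and $f(\xi,D)=\xi+a\min\{\lambda\xi,D\}$. For $\xi\ge0$ define
\begin{equation}\label{E:w}
w(\xi)=\sum_{n\ge0}R^{-n-1}\bE\,r(\zeta_n),\qquad \zeta_0=\xi,\quad \zeta_{n+1}=f(\zeta_n,D_n).
\end{equation}
The process $\zeta_n$ equals the net worth under $z^\circ$ until both reach $[\xi^*,\infty)$, where $r$ is constant. So $U(x,\xi)=\xi+w(\xi)$ for every solvent state with $x\le\beta$.

Since $w$ is concave, the firm is in effect risk averse, and it might prefer to stay strictly below the cap. The next lemma shows that it does not.

\begin{lem}\label{L:w}
The function $w$ is continuous, concave and nondecreasing, with $w(0)=0$ and $w=w^*$ on $[\xi^*,\infty)$. For $0\le z\le\lambda\xi\le\beta$,
\[
Q(z,\xi):=\bar\pi(z)+\bE\,w\big(R\xi+\pi(z,D)\big)\le R\,w(\xi),
\]
with equality if and only if $z=\lambda\xi$.
\end{lem}

We next show that any deficit can lead to bankruptcy, whatever the firm does afterwards. Fix $\rho\in(1,R)$ and put $\kappa=(R-\rho)/(a+1/\lambda)$.

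\begin{lem}\label{L:trap}
Under any policy, if $u_n\ge\delta>0$ and $D_{n+j}\le\kappa\delta\rho^j$ for $0\le j<k$, then $\xi_{n+k}\le\xi_n-\delta(\rho^k-1)$.
\end{lem}

Let $k(\delta)$ be the least integer $k$ with $\delta(\rho^k-1)\ge\xi^*+M$, and set
\[
q_1(\delta)=\prod_{0\le j<k(\delta)}F(\kappa\delta\rho^j)>0,\qquad
S=\sum_{n\ge0}R^{-n-1}\bar\pi(z_n)^+\le w^* .
\]
The two lemmas imply that a policy that is rarely bankrupt earns little more than $z^\circ$ would earn with $\delta$ units of extra equity.

\begin{lem}\label{L:upper}
Let $\xi\ge0$, $0<\delta<\xi^*-\xi$ and $m\ge1$. Every policy satisfies
\[
\bE S\le w(\xi+\delta)+w^*\left[R^{-m}+\frac{\bP\big(\tau\le m+k(\delta)\big)}{q_1(\delta)}\right].
\]
If $u_0\le\delta$, the term $w(\xi+\delta)$ may be replaced by $Q(z_0,\xi+\delta)/R$.
\end{lem}

\begin{thm}\label{T:safe}
For any debt limit $M>0$, bankruptcy can be avoided almost surely if and only if the initial state is solvent. In that case $z^\circ$ is optimal among the policies that avoid it, that is, $U_0(x,\xi)=U(x,\xi)$.
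\end{thm}

\section{Optimal Solution for the Long Horizon Problem}\label{S:long}

We return to the unconstrained problem. Summing (\ref{E:dyn}) gives
\begin{equation}\label{E:id}
R^{-N}\bE W_N=\xi+\sum_{n<N}R^{-n-1}\bE\,\bar\pi(z_n)-I_N+R^{-N}(s-1+h)\,\bE x_N ,
\end{equation}
where $I_N=(\ell-i)\sum_{n<N}R^{-n-1}\bE(z_n-\xi_n)^+$ is the present value of the spread paid to the bank. The following lemma shows that $I_N$ acts as a bankruptcy penalty of order $\Lambda^N$.

\begin{lem}\label{L:link}
Take $M=1+p\mu/i$. For every policy and $0\le m\le N$,
\begin{align}
R^{-N}\bE W_N&\le\xi+\sum_{n<N-1}R^{-n-1}\bE\,\bar\pi(z_n)+p\mu R^{-N}-I_N
\ \le\ \xi+\bE S+p\mu R^{-N}-I_N,\label{E:up}\\
I_N&\ge R^{-m}\big(\Lambda^{N-m}-1\big)\,\bP(\tau\le m).\label{E:pen}
\end{align}
If all stock levels are at most $\bar z$, then for every $n$,
\begin{equation}\label{E:floor}
\xi_n\ge-L^n(\xi^-+\bar z/\lambda).
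\end{equation}
\end{lem}

A sequence of policies, one for each $N$, is called \emph{near-optimal} if $\bE W_N\ge V_N-o(R^N)$. Optimal policies are a special case. We now state the main result.

\begin{thm}\label{T:limit} \textbf{(The long horizon policy).}
Let $N\to\infty$. The loan rate $\ell\in(i,p-1)$ may be fixed, or may depend on $N$ provided that $N(\ell-i)\to\infty$.
\begin{enumerate}
\item[i)] If $(x,\xi)$ is solvent, then $R^{-N}V_N(x,\xi)\to U(x,\xi)$. The first stock level of every near-optimal sequence of policies converges to $z^\circ(x,\xi)$.
\item[ii)] If $(x,\xi)$ is not solvent, there are constants $c,C>0$ such that, for all large $N$,
\[
-CL^N\le V_N(x,\xi)\le-cL^N .
\]
More generally, from any state, policies with $u_0\ge\delta$ for a fixed $\delta>0$ satisfy $\bE W_N\le-cL^N$ for some $c>0$ and all large $N$.
\end{enumerate}
\end{thm}

Thus, from solvent states, the over-utilization region of the two-threshold policy disappears in the limit. If $h>0$ and $\xi>0$, the firm does not even use all of its own cash. An unlimited credit line adds only $o(1)$ to its present value.

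When the spread shrinks quickly enough, the firm should instead behave as in a perfect market. The next result identifies exactly when this happens.

\begin{thm}\label{T:MM} \textbf{(Separation of operations and finance).}
Let $(x,\xi)$ be solvent with $\xi<\xi^*$, and let $\ell\in(i,p-1)$ depend on $N$. As $N\to\infty$, $R^{-N}V_N(x,\xi)$ converges to the perfect-market value $\xi+w^*$ if and only if $N(\ell-i)\to0$.
\end{thm}

\noindent\textbf{Remark.} For a firm with no capital, the limiting present value is $w^*$ when the spread is zero, and it is $U(0,0)=0$ for every fixed positive spread.

\section{Myopic Policies and Sharp Bounds}\label{S:bounds}

In this section $\ell$ is fixed and $F(0)=0$.

\subsection{The Myopic Policies and the Selling Back Bound}

The myopic policies (I) and (II) of \citet{KMS} use constant thresholds before the last period. Their lower thresholds are
\[
\underline\alpha=F^{-1}\Big(\frac{p-L}{p+h}\Big)>0\qquad\text{and}\qquad
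\bar\alpha=F^{-1}\Big(\frac{p-L}{a}\Big)>0,
\]
respectively, and the firm borrows if necessary to reach them. Policy (II) orders up to $\min\{\beta,\max\{\bar\alpha,\xi\}\}$. That paper also bounds $V_N$ from above by the value of a firm that may sell stock back at cost.

\begin{cor}\label{C:myopic}
As $N\to\infty$, the following hold.
\begin{enumerate}
\item[i)] From $(0,0)$, both myopic policies have $\bE W_N\le-cL^N$ for some $c>0$, whereas $V_N(0,0)\ge0$. If $h>0$, policy (II) has $\bE W_N\le-cL^N$ from every solvent state with $\xi<\xi^*$, with $c$ depending on the state.
\item[ii)] The optimal first order at $(0,0)$ tends to zero, so it is eventually below $\underline\alpha$.
\item[iii)] At an insolvent state with $\xi\ge0$, the selling back bound is nonnegative, whereas $V_N\to-\infty$.
\end{enumerate}
\end{cor}

\noindent\textbf{Remark.} Part ii) contradicts the bound $\alpha_n\ge\underline\alpha_n$ in Theorem 4 of the arXiv version of \citet{KMS}, which also supplies the lower end of their bisection search. The proof there treats the marginal value of cash as increasing in the realized demand. Concavity does not give this, since a sale makes the firm richer.

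\subsection{The Value of Credit and of Bankruptcy Risk}

The gain over $z^\circ$ depends on how unlikely very small demands are. This is measured by
\[
\Phi(T)=\int_0^T\log\frac{1}{F(e^{-t})}\,dt,\qquad T\ge0 .
\]
The function $\Phi$ is convex, $\Phi(0)=0$, and $\Phi(T)/T\to\infty$. Hence $\Phi^{-1}(v)$ is defined for $v>0$, tends to infinity, and is $o(v)$. If demand has a density that is positive and continuous at zero, then $\Phi^{-1}(v)\sim\sqrt{2v}$.

\begin{thm}\label{T:rate}
Let $h>0$ and $F(0)=0$, and let $(x,\xi)$ be solvent with $0<\xi<\xi^*$. Then
\begin{align*}
R^{-N}V_N(x,\xi)-U(x,\xi)&=\exp\Big\{-(1+o(1))\,\Phi^{-1}\big(N\log\Lambda\,\log R\big)\Big\}&&(N\to\infty),\\
U_\eta(x,\xi)-U(x,\xi)&=\exp\Big\{-(1+o(1))\,\Phi^{-1}\big(\log(1/\eta)\,\log R\big)\Big\}&&(\eta\downarrow0).
\end{align*}
The second formula holds for every debt limit $M>0$.
\end{thm}

On this scale, a horizon of $N$ periods is equivalent to a bankruptcy tolerance of $\Lambda^{-N}$. Since $\Phi^{-1}(v)=o(v)$, the gain $U_\eta-U$ tends to zero more slowly than every power of $\eta$. So removing the last part of the bankruptcy risk is disproportionately expensive.

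\subsection{A Startup without Capital}

\citet{KMS} observe that a firm with no stock and no cash earns a positive expected profit in one period by borrowing. Over a long horizon such a firm must start with a very small loan and then grow out of its earnings. Define
\[
\nu=\frac{\ell}{p-L},\qquad g=1+a\lambda,\qquad G=1+a\nu,\qquad \gamma=\frac{\log R}{\log g}\in(0,1).
\]
Here $g$ is the growth factor of a small firm that stocks at the cap and sells out. A firm with negative net worth $-b$ must stock and sell $\nu b$ units just to pay its interest. If it stocks this amount and sells nothing, $b$ is multiplied by $L+(\ell+h)\nu=G$.

\begin{thm}\label{T:startup}
Let $F(0)=0$. Then
\begin{align*}
R^{-N}V_N(0,0)&=\exp\Big\{-(\gamma+o(1))\,\Phi^{-1}\big(N\log\Lambda\,\log G\big)\Big\}&&(N\to\infty),\\
U_\eta(0,0)&=\exp\Big\{-(\gamma+o(1))\,\Phi^{-1}\big(\log(1/\eta)\,\log G\big)\Big\}&&(\eta\downarrow0),
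\end{align*}
the latter for every $M>0$. In particular, if demand has a density that is positive and continuous at zero, then
\[
V_N(0,0)=R^{\,N-(c_0+o(1))\sqrt N},\qquad c_0=\frac{\sqrt{2\log\Lambda\,\log G}}{\log g}.
\]
\end{thm}

In a perfect market the startup's terminal capital would be of order $R^N$. With such a density, the spread therefore costs it about $c_0\sqrt N$ periods of growth. The proof gives explicit policies that approach this exponent. They stock slightly more than $\nu$ times a running bound on the debt until the debt is cleared, and then follow $z^\circ$.

\section{Numerical Study}\label{S:num}

The base case of \citet{KMS}, in product units, is $p=2$, $h=0.5$, $s=0.6$, $i=0.01$, $\ell=0.15$ and $D\sim\mathcal U[0,20]$. Here $\bar\alpha=34/3$, $\beta=13.2$ and $\lambda=1/51$. They report that myopic policy (II), started at $(0,0)$, is within $0.26\%$ of optimal for $N=12$. We bound its performance for $N\ge7$ by a direct calculation.

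Before the last period the policy has $z_n\ge34/3$, so (\ref{E:loan}) gives $\xi_{n+1}\le L\xi_n+1.5D_n-22.1/3$. Therefore
\[
-L^{-6}(\xi_6+34.5)\ \ge\ 12.9-\sum_{j=1}^{6}1.5L^{-j}D_{j-1}.
\]
The terms of the sum are independent and uniform on $[0,30L^{-j}]$, and $30L^{-6}>12.9$. The positive part of the right side thus has mean $12.9^7L^{21}/(7!\cdot30^6)>3\cdot10^{-4}$.

In any period, including the last, the expected profit net of interest at rate $\ell$ is at most $10\cdot0.85^2/1.4<34.5\,\ell$. Hence $\bE[W_N\mid\cF_6]\le L^{N-6}(\xi_6+34.5)$, and $\bE W_N^-\ge3\cdot10^{-4}L^N$. Also $\bE W_N^+\le(p-R)\mu R^N/i=990R^N$. We conclude that
\[
\bE W_N\le 990\cdot1.01^N-3\cdot10^{-4}\cdot1.15^N .
\]
This is negative for all $N\ge116$, and below $-3.7\cdot10^5$ for $N=150$. Never ordering yields zero. The other initial states tabulated for this demand in that paper, with $7$ or $14$ units of stock and no cash, are insolvent. Their optimal values tend to $-\infty$ by Theorem \ref{T:limit}.

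\section{Model Extensions}\label{S:ext}

\subsection{Loan Limits and Piecewise Loan Rates}

Suppose that loans are limited, or that they are charged by a schedule whose rates are all at least $\ell$. A feasible order sequence then yields no more terminal capital than it does in the basic model. From a solvent state, $z^\circ$ remains feasible and its outcome is unchanged. Hence Theorem \ref{T:limit} i) holds with the same limit value and the same limit policy.

\subsection{A Fixed Operating Cost}

Suppose that an overhead $K>0$ is paid at the end of each period. Then $\xi_n-K/i$ satisfies (\ref{E:dep}), with equality when there is no loan, while $\xi_n$ still satisfies (\ref{E:loan}). Lemmas \ref{L:trap} and \ref{L:upper} apply to the shifted net worth, with debt limit $M+K/i$. Lemma \ref{L:link} holds with the same shift of $\xi$ and changed constants in (\ref{E:up}) and (\ref{E:floor}). So Theorem \ref{T:limit} holds with $\xi$ replaced by $\xi-K/i$, and the limit policy orders up to $\min\{\beta,(i\xi-K)/(i+h)\}$.

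\subsection{Non-Stationary Demand with a Guaranteed Minimum}

We now drop independence, stationarity of demand, and (\ref{E:ass}). Assume instead that there are $d\ge0$, $\mu<\infty$ and a positive function $F$ on $(0,\infty)$ such that, for all $n$ and $t>0$,
\begin{equation}\label{E:gen}
D_n\ge d,\qquad \bE[D_n\mid\cF_n]\le\mu,\qquad \bP(D_n\le d+t\mid\cF_n)\ge F(t).
\end{equation}
Write (\ref{E:dyn}) as $\xi_{n+1}=\Gamma(\xi_n,z_n,D_n)$. For $d=0$ let $B(x)=x/\lambda$. For $d>0$ define the piecewise linear function $B$ recursively by
\[
B(x)=-\frac{(p-L)d}{\ell}\quad(0\le x\le d),\qquad
\Gamma\big(B(x),x,d\big)=B(x-d)\quad(x>d).
\]

\begin{thm}\label{T:general}
Assume (\ref{E:gen}), fix $\ell$, and let $N\to\infty$. If $\xi<B(x)$, then $-CL^N\le V_N(x,\xi)\le-cL^N$ for some $c,C>0$ and all large $N$. If $\xi\ge B(x)$, then $-C\le V_N(x,\xi)\le CR^N$, and every near-optimal sequence of policies has $\limsup B(z_0)\le\xi$.
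\end{thm}

Thus a firm with a long horizon borrows only against demand that is certain. Without stock, its debt capacity is the perpetuity value $(p-L)d/\ell$ of its guaranteed profit, however large the mean demand is.

\section{Concluding Remarks}\label{S:end}

When demand is i.i.d.\ and can be arbitrarily small, and deposits earn interest, the long horizon limit of the cash-flow inventory problem has a closed form. The limit policy is also the best policy that never goes bankrupt, and a single function $\Phi$ governs the value of departing from it when $F(0)=0$ and $h>0$.

The results on $V_N$ rely on debt being repaid in full at the horizon, as in \citet{KMS}. They show that this criterion, although risk neutral in form, enforces worst-case solvency when $N(\ell-i)$ is large. The results on $U_\eta$ do not require debt to compound beyond the limit $M$. The convergence in Theorem \ref{T:rate} is slow, so $z^\circ$ need not be a good policy for short horizons.

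Questions that remain open include i) the sharp exponents when demand has an atom at zero; ii) the case $i=0$; and iii) the limit policy within the debt capacity of Theorem \ref{T:general} when $d>0$.

\newpage
\section{Appendix}

Throughout, $c$ and $C$ denote positive constants that do not depend on $N$ or $\eta$ and may change from line to line. By concavity and (\ref{E:ass}), $\bar\pi$ is strictly increasing on $[0,\beta]$ and strictly decreasing on $[\beta,\infty)$, and $\bar\pi(0)=0$.

\pf{Lemma \ref{L:w}}
The functions $r$ and $f(\cdot,D)$ are continuous, concave and nondecreasing, and $0\le r\le\bar\pi(\beta)$. The stated properties of $w$ follow term by term from (\ref{E:w}), using dominated convergence. Also
\begin{equation}\label{E:rec}
Rw(\zeta)=r(\zeta)+\bE\,w(f(\zeta,D)).
\end{equation}
Put $\zeta=z/\lambda$ and $\Delta=\xi-\zeta\ge0$. Then $r(\zeta)=\bar\pi(z)$ and $R\xi+\pi(z,D)=f(\zeta,D)+R\Delta$. Since $f(\zeta,D)\ge\zeta$ and $R>1$, concavity gives
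\begin{align}
Q(z,\xi)-Rw(\zeta)&=\bE\big[w(f(\zeta,D)+R\Delta)-w(f(\zeta,D))\big]\nonumber\\
&\le w(\zeta+R\Delta)-w(\zeta)\ \le\ R\big[w(\xi)-w(\zeta)\big].\label{E:conc}
\end{align}
This is the required inequality, and it is an equality for $\Delta=0$.

Suppose that equality holds at some $z'<\lambda\xi$. As $Q(\cdot,\xi)$ is concave, it then holds at every $z\in[z',\lambda\xi)$. For such $z$, equality in the last step of (\ref{E:conc}) makes $w$ affine on $[\zeta,\zeta+R\Delta]$. Equality in the preceding step extends this almost surely to $[\zeta,f(\zeta,D)+R\Delta]$. This interval contains $\xi$ in its interior. Hence $w'(\xi)\ge0$ exists, and
\[
Q(z,\xi)=w(\xi)+i\xi\,w'(\xi)+\big(1+w'(\xi)\big)\bar\pi(z).
\]
The right side is strictly increasing in $z$, which is a contradiction.\eop

\pf{Lemma \ref{L:trap}}
Since $z_{n+1}\ge z_n-\min\{z_n,D_n\}$, inequality (\ref{E:dep}) gives
\begin{equation}\label{E:two}
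u_{n+1}\ge Ru_n-(a+1/\lambda)D_n,\qquad \xi_{n+1}\le\xi_n-iu_n+aD_n .
\end{equation}
By the first inequality and induction, $u_{n+j}\ge\delta\rho^j$ for $j\le k$. Since $i-a\kappa\ge\rho-1$, the second gives $\xi_{n+j+1}\le\xi_{n+j}-\delta\rho^j(\rho-1)$ for $j<k$. Summing over $j$ completes the proof.\eop

\pf{Lemma \ref{L:upper}}
Extend $w$ by zero to negative arguments. Let $\sigma$ be the first $n$ at which $n=m$, or $\xi_n+\delta\ge\xi^*$, or $u_n>\delta$. For $n<\sigma$ we have $0\le z_n\le\lambda(\xi_n+\delta)<\beta$, and so $\bar\pi(z_n)\ge0$. Moreover, $\xi_{n+1}+\delta\le R(\xi_n+\delta)+\pi(z_n,D_n)$. By Lemma \ref{L:w},
\[
\bar\pi(z_n)+\bE[w(\xi_{n+1}+\delta)\mid\cF_n]\le Q(z_n,\xi_n+\delta)\le Rw(\xi_n+\delta)
\qquad\text{on }\{n<\sigma\}.
\]
Discounting and summing,
\[
\bE\Big[\sum_{n<\sigma}R^{-n-1}\bar\pi(z_n)+R^{-\sigma}w(\xi_\sigma+\delta)\Big]\le w(\xi+\delta).
\]
If $u_0\le\delta$, then $\sigma\ge1$, and the right side may be replaced by $Q(z_0,\xi+\delta)/R$.

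The terms of $S$ with $n\ge\sigma$ total at most $R^{-\sigma}w^*$. If $\xi_\sigma+\delta\ge\xi^*$, this equals $R^{-\sigma}w(\xi_\sigma+\delta)$. If $\sigma=m$, it equals $R^{-m}w^*$. On the remaining event it is at most $w^*$, and we have $\sigma<m$, $u_\sigma>\delta$ and $\xi_\sigma<\xi^*$. On that event, Lemma \ref{L:trap} shows that $\tau\le m+k(\delta)$ with conditional probability at least $q_1(\delta)$. The event therefore has probability at most $\bP(\tau\le m+k(\delta))/q_1(\delta)$.\eop

\pf{Theorem \ref{T:safe}}
At an insolvent state, every policy has $u_0\ge x/\lambda-\xi>0$. Lemma \ref{L:trap} with $k$ large gives $\bP(\tau<\infty)>0$. At a solvent state, $z^\circ$ avoids bankruptcy by (\ref{E:mono}).

Consider any policy with $\tau=\infty$ almost surely. If $\xi<\xi^*$, then $J\le\xi+\bE S$ by (\ref{E:J}). Letting $m\to\infty$ and then $\delta\downarrow0$ in Lemma \ref{L:upper} gives $J\le\xi+w(\xi)=U(x,\xi)$.

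If $\xi\ge\xi^*$, let $x_n^0=(x-D_0-\dots-D_{n-1})^+$. Every policy has $z_n\ge x_n^0$, while $z^\circ$ stocks $z_n^\circ=\max\{x_n^0,\beta\}$. Hence, for every policy,
\begin{equation}\label{E:term}
\bar\pi(z_n)\le\bar\pi(z_n^\circ)\qquad\text{for all }n,
\end{equation}
and $J\le U(x,\xi)$ follows from (\ref{E:J}).\eop

\pf{Lemma \ref{L:link}}
In the last period,
\[
\pi(z,D)+(s-1+h)(z-D)^+=(p-R)\min\{z,D\}-(R-s)(z-D)^+\le pD .
\]
Together with (\ref{E:id}), this proves (\ref{E:up}).

By (\ref{E:loan}), $\xi_{n+1}\le L\xi_n+pD_n$, so $L^{-n}(\xi_n+p\mu/\ell)$ is a supermartingale. On $\{\tau=j\}$ with $j\le m\le n$, it follows that
\[
\bE[(z_n-\xi_n)^+\mid\cF_j]\ge\bE[-\xi_n\mid\cF_j]\ge L^{n-j}(M-p\mu/\ell)\ge L^{n-m}.
\]
Since $(\ell-i)\sum_{n=m}^{N-1}R^{-n-1}L^{n-m}=R^{-m}(\Lambda^{N-m}-1)$, we obtain (\ref{E:pen}).

Finally, (\ref{E:dyn}) gives $\xi_{n+1}^-\le L\xi_n^-+(\ell+h)\bar z$. Iterating and using $(\ell+h)/\ell\le1/\lambda$ proves (\ref{E:floor}).\eop

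\pf{Theorem \ref{T:limit}}
Take $M$ as in Lemma \ref{L:link}. Then $M$, $\kappa$, $k(\delta)$ and $q_1(\delta)$ do not depend on $\ell$. By hypothesis, $\Lambda$ is bounded and $\Lambda^N\to\infty$.

ii) If $u_0\ge\delta$, Lemma \ref{L:trap} gives a $k$ and a $c>0$, independent of $N$ and of the policy, with $\bP(\tau\le k)\ge c$. By (\ref{E:up}) and (\ref{E:pen}), $R^{-N}\bE W_N\le C-c\Lambda^N$ for $N\ge k$. This proves the upper bounds, since at an insolvent state every policy has $u_0\ge x/\lambda-\xi$. The lower bound follows from (\ref{E:floor}) for the policy that never orders.

i) Under $z^\circ$ the stock is bounded and $I_N=0$. Thus (\ref{E:id}) gives $R^{-N}V_N\ge U(x,\xi)-CR^{-N}$. Now take any near-optimal sequence of policies.

If $\xi\ge\xi^*$, then (\ref{E:up}) and (\ref{E:term}) give
\[
R^{-N}\bE W_N\le U(x,\xi)-\big[\bar\pi(z_0^\circ)-\bar\pi(z_0)\big]/R+CR^{-N}.
\]
Both claims follow, because $z_0^\circ$ is the unique maximizer of the concave function $\bar\pi$ on $[x,\infty)$.

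Let $\xi<\xi^*$. By (\ref{E:up}), $I_N$ is bounded, so (\ref{E:pen}) gives $\bP(\tau\le m)\to0$ for each fixed $m$. By part ii), $\limsup u_0\le0$. Hence every subsequence has a further subsequence along which $z_0\to z\in[0,\lambda\xi]$. Along it, Lemma \ref{L:upper} and (\ref{E:up}) show that, for every $m$ and every small $\delta>0$,
\[
\xi+w(\xi)\le\liminf R^{-N}\bE W_N\le\limsup R^{-N}\bE W_N\le\xi+Q(z,\xi+\delta)/R+w^*R^{-m}.
\]
Let $m\to\infty$ and $\delta\downarrow0$. The right side tends to $\xi+Q(z,\xi)/R\le\xi+w(\xi)$. So the values converge to $U(x,\xi)$, and the equality case of Lemma \ref{L:w} gives $z=\lambda\xi=z^\circ(x,\xi)$.\eop

\pf{Theorem \ref{T:MM}}
By (\ref{E:up}), $\limsup R^{-N}V_N\le\xi+w^*$. Suppose that $N(\ell-i)\to0$, and use the policy $z_n=\beta$. By (\ref{E:floor}), its loans are at most $CL^n$. Thus $I_N\le C(\Lambda^N-1)\to0$, and (\ref{E:id}) shows that its present value tends to $\xi+w^*$.

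Conversely, suppose that $R^{-N}V_N\to\xi+w^*$, and take near-optimal policies. Then (\ref{E:up}) forces $I_N\to0$ and $\bE S\to w^*$. The latter implies $z_0\to\beta$, so eventually $u_0\ge(\xi^*-\xi)/2$. Lemma \ref{L:trap} and (\ref{E:pen}) give $I_N\ge c(\Lambda^{N-k}-1)$ for a fixed $k$. Hence $N\log\Lambda\to0$, that is, $N(\ell-i)\to0$.\eop

\pf{Corollary \ref{C:myopic}}
From $(0,0)$ the myopic policies first stock $\underline\alpha>0$ or $\bar\alpha>0$. If $h>0$ and $0\le\xi<\xi^*$, then $\min\{\beta,\max\{\bar\alpha,\xi\}\}>\lambda\xi$. In each case $u_0$ is a positive constant, and Theorem \ref{T:limit} ii) applies. Never ordering shows that $V_N(0,0)\ge0$. Part ii) is Theorem \ref{T:limit} i) at $(0,0)$. For part iii), a firm that sells everything back and never orders ends with $R^N\xi\ge0$.\eop

\bigskip
The proofs of Theorems \ref{T:rate} and \ref{T:startup} use two further lemmas and a common reduction. We use without comment that $\Phi(tT)\le t\Phi(T)$ for $0\le t\le1$, and $\Phi(tT)\ge t\Phi(T)$ for $t\ge1$.

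\begin{lem}\label{L:prod}
Let $F(0)=0$. Fix $b>1$, $c_1,c_2>0$, $\theta\in(0,1)$ and an integer $k\ge0$. For $\varepsilon=e^{-t}$ and all large $t$,
\[
\frac{\Phi((1-\theta)t)}{\log b}\ \le\
-\log\Big[F(c_1\varepsilon)^k\prod_{j\ge0:\ \varepsilon b^j<c_2}F(c_1\varepsilon b^j)\Big]
\ \le\ \frac{\Phi((1+\theta)t)}{\log b}.
\]
\end{lem}

\noindent\textbf{Proof.}
The function $\varphi(t)=-\log F(e^{-t})$ is nonnegative and nondecreasing, and tends to infinity. The middle expression is a sum of values of $\varphi$ at points spaced $\log b$ apart. These points run from $t-\log c_1$, which is counted $k+1$ times, down to a bounded level. Comparing with integrals, the sum lies between $(\Phi(t-C)-C)/\log b$ and $(\Phi(t+C)+C)/\log b$. The constants are absorbed because $\varphi\to\infty$.\eop

\bigskip
For $\omega\in(0,1)$ put $G_\omega=L+(1-\omega)(\ell+h)\nu-a\omega$. This tends to $G>1$ as $\omega\downarrow0$. We take $\omega$ small enough that $G_\omega\ge1+\omega\ell$, and define
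\[
q_2(\varepsilon)=\prod_{j\ge0:\ \varepsilon G_\omega^j<M}F(\omega\varepsilon G_\omega^j).
\]

\begin{lem}\label{L:debt}
If $\varepsilon(1+\omega\ell)^k\ge M$, then under every policy $\bP(\tau\le n+k\mid\cF_n)\ge q_2(\varepsilon)$ on $\{\xi_n\le-\varepsilon\}$.
\end{lem}

\noindent\textbf{Proof.}
The function $q_2$ is nondecreasing. We use induction on $k$. Let $b=-\xi_n\ge\varepsilon$. If $b\ge M$ there is nothing to prove, and this covers $k=0$. Otherwise we use (\ref{E:loan}) in two cases.

If $z_n\le(1-\omega)\nu b$, then for every demand
\[
-\xi_{n+1}\ge Lb-(p-L)z_n\ge(1+\omega\ell)b .
\]
The induction hypothesis gives a probability of at least $q_2((1+\omega\ell)b)\ge q_2(\varepsilon)$.

If $z_n>(1-\omega)\nu b$, then $-\xi_{n+1}\ge G_\omega b$ on $\{D_n\le\omega b\}$. The induction hypothesis gives a probability of at least $F(\omega b)\,q_2(G_\omega b)=q_2(b)\ge q_2(\varepsilon)$.\eop

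\bigskip\noindent\textbf{A common reduction.}
Let $v=\log(1/\eta)$ for the problem $U_\eta$. For the problem $R^{-N}V_N$, let $v=N\log\Lambda$ and take $M$ as in Lemma \ref{L:link}. Below, $T$ will satisfy $T\to\infty$ and $T=o(v)$. Errors of order $e^{-cv}$ are thus negligible compared with $e^{-CT}$.

For upper bounds, it suffices to bound $\xi+\bE S$ over policies that satisfy
\begin{equation}\label{E:star}
\bP(\tau\le m)\le CL^me^{-v}\qquad\text{for all }m\ge0 .
\end{equation}
For $U_\eta$ this is clear from (\ref{E:J}). For $V_N$, take a policy with $\bE W_N\ge V_N-1$. By (\ref{E:up}), we have $R^{-N}V_N\le\xi+\bE S+CR^{-N}$ and $I_N\le C$. Then (\ref{E:pen}) gives (\ref{E:star}) for $m<N$, and (\ref{E:star}) is trivial for $m\ge N$.

For lower bounds, it suffices to bound $J$ for a policy whose stock is bounded independently of $v$ and which satisfies, for some fixed $\theta>0$,
\begin{equation}\label{E:starstar}
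\bP(\tau<\infty)\le e^{-(1+\theta)v}.
\end{equation}
Such a policy is feasible for $U_\eta$. On $\{\tau=\infty\}$, its increments $\xi_{n+1}-R\xi_n$ are bounded, so $R^{-N}W_N\ge X-CR^{-N}$; also $X\ge0$ there. On $\{\tau<\infty\}$, we have $-C\le X<0$, and $W_N\ge-CL^N$ by (\ref{E:floor}). Hence
\[
R^{-N}\bE W_N\ge J-CR^{-N}-Ce^{-\theta v}.
\]

\pf{Theorem \ref{T:rate}}
Let $T=\Phi^{-1}(v\log R)$ and fix $\theta\in(0,1/4)$. We show that the gain over $U(x,\xi)$ lies between $ce^{-(1+4\theta)T}$ and $Ce^{-(1-\theta)T}$ for large $v$. Since $\theta$ is arbitrary, this proves the theorem.

\medskip\noindent\textbf{Step 1} (upper bound). Put $\delta=e^{-(1-\theta)T}$ and $m=\lceil T/\log R\rceil$. If $\rho$ is fixed close enough to $R$, Lemma \ref{L:prod} gives
\[
-\log q_1(\delta)\le\frac{\Phi((1-\theta^2)T)}{\log\rho}\le(1-\theta^2)\,v\,\frac{\log R}{\log\rho}\le(1-\theta^2/2)\,v .
\]
Since $m+k(\delta)=O(T)$, Lemma \ref{L:upper} and (\ref{E:star}) yield
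\[
\bE S\le w(\xi+\delta)+w^*e^{-T}+e^{O(T)-\theta^2v/2}.
\]
The concave function $w$ is Lipschitz near $\xi>0$. Hence $\bE S\le w(\xi)+C\delta$.

\medskip\noindent\textbf{Step 2} (a policy). Now put
\[
\delta=e^{-(1+4\theta)T},\qquad m=\lceil\theta T/\log R\rceil,\qquad \delta'=\delta R^m\le Re^{-(1+3\theta)T}.
\]
Let a reference firm follow $z^\circ$ from $(x,\xi+\delta)$, with net worth $\hat\xi_n\ge\xi$. Our firm copies its orders in the periods $n<m$. Since $(1-\lambda)\xi>\delta'$ for large $v$, it takes no loan in these periods, and $\xi_n=\hat\xi_n-\delta R^n>0$ for $n\le m$. If $\xi_m\ge\xi^*$, it stocks $\beta$ from then on, as the reference firm does, and it remains solvent. Otherwise it never orders again.

\medskip\noindent\textbf{Step 3} (its value). On $\{\xi_m\ge\xi^*\}$, the variable $X$ is exactly $\delta$ smaller than that of the reference firm. Both variables are bounded. Hence
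\[
J\ge\xi+w(\xi+\delta)-C\,\bP(\xi_m<\xi^*).
\]
By (\ref{E:w}), $w(\xi+\delta)-w(\xi)\ge[r(\xi+\delta)-r(\xi)]/R\ge c\delta$, because $\lambda\xi<\beta$.

Choose $t\in(0,\lambda\xi]$ with $F(t)\le R^{-3/\theta}$, and let $n_1=\lceil(\xi^*+1)/(at)\rceil$. By (\ref{E:mono}), each demand above $t$ raises $\hat\xi_n$ by at least $at$. If $\xi_m<\xi^*$, then $\hat\xi_m<\xi^*+1$, so at most $n_1$ of the first $m$ demands exceed $t$. Therefore
\[
\bP(\xi_m<\xi^*)\le m^{n_1}F(t)^{m-n_1}\le Cm^{n_1}e^{-3T}=o(\delta).
\]
It follows that $J\ge U(x,\xi)+c\delta$.

\medskip\noindent\textbf{Step 4} (its bankruptcy probability). Only the case $\xi_m<\xi^*$ matters. Then $z_n=x_n$ for $n\ge m$, and if $u_n\le0$ for some such $n$, the firm stays solvent from then on. Let $\varepsilon_0=\min\{\lambda,1-\lambda\}\,\xi/4$. The inequalities
\begin{equation}\label{E:ind}
u_{m+j}\le\delta'R^j,\qquad \xi_{m+j}\ge\xi-\delta'R^j
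\end{equation}
hold for $j=0$. Suppose that they hold at $n=m+j$, that $u_n>0$, and that $\delta'R^{j+1}<\varepsilon_0$. Then $\xi_n\ge\xi/2$, and
\[
x_n=\lambda(\xi_n+u_n)>\varepsilon_0,\qquad \xi_n-x_n=(1-\lambda)\xi_n-\lambda u_n>0 .
\]
So there is no loan, and
\[
\xi_{n+1}\ge\xi_n-iu_n,\qquad u_{n+1}=Ru_n-(a+1/\lambda)\min\{x_n,D_n\}.
\]
This proves (\ref{E:ind}) for $j+1$. It also shows that $u_{n+1}>0$ requires $D_n<\delta'R^{j+1}$.

Consequently, bankruptcy requires $D_{m+j}<\delta'R^{j+1}$ for every $j\ge0$ with $\delta'R^{j+1}<\varepsilon_0$. For large $v$ we have $(1-\theta)\log(1/\delta')\ge(1+\theta)T$. By Lemma \ref{L:prod},
\[
-\log\bP(\tau<\infty)\ge\Phi((1+\theta)T)/\log R\ge(1+\theta)v .
\]
This is (\ref{E:starstar}), and the proof is complete.\eop

\pf{Theorem \ref{T:startup}}
Let $T=\Phi^{-1}(v\log G)$ and fix $\theta\in(0,1/4)$.

\medskip\noindent\textbf{Step 1} (growth while the deficit is small). Consider a policy that satisfies (\ref{E:star}). Put
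\[
\varepsilon=e^{-(1-\theta)T},\qquad g_\theta=R+(1+\theta)(g-R),\qquad m=\lfloor\log(1/\varepsilon)/\log g_\theta\rfloor .
\]
Let $\sigma$ be the first $n$ with $u_n>\theta\xi_n^++\varepsilon$. For $n<\sigma$ we have $z_n\le\lambda((1+\theta)\xi_n^++\varepsilon)$. Since $\xi_{n+1}\le R\xi_n+(p-R)z_n$ and $(p-R)\lambda=g-R$, it follows that
\[
\xi_{n+1}^++\varepsilon\le g_\theta(\xi_n^++\varepsilon).
\]
Thus $z_n\le2\varepsilon g_\theta^n$ for $n<\sigma$. Using $\bar\pi(z)\le pz$, $g_\theta>R$ and $\varepsilon g_\theta^m\le1$, we get
\begin{equation}\label{E:ES}
\bE S\le\sum_{n<m}2p\varepsilon g_\theta^nR^{-n-1}+w^*R^{-m}+w^*\bP(\sigma<m)\le CR^{-m}+w^*\bP(\sigma<m).
\end{equation}

\medskip\noindent\textbf{Step 2} (a larger deficit is unlikely). Fix any $\rho\in(1,R)$ and a $k$ with $\theta(\rho^k-1)\ge1$. Apply Lemma \ref{L:trap} at time $\sigma$ with $\delta=\theta\xi_\sigma^++\varepsilon$. It shows that $\xi_{\sigma+k}\le-\varepsilon$ with conditional probability at least $F(\kappa\varepsilon)^k$. By Lemma \ref{L:debt}, bankruptcy then follows within $O(T)$ further periods with conditional probability at least $q_2(\varepsilon)$. So (\ref{E:star}) gives
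\[
\bP(\sigma<m)\,F(\kappa\varepsilon)^k\,q_2(\varepsilon)\le e^{O(T)-v}.
\]
If $\omega$ is fixed small enough, Lemma \ref{L:prod} with $c_1=\min\{\kappa,\omega\}$ gives
\[
-\log\big[F(\kappa\varepsilon)^kq_2(\varepsilon)\big]\le(1-\theta^2)\,v\,\frac{\log G}{\log G_\omega}\le(1-\theta^2/2)\,v .
\]
Hence $\bP(\sigma<m)\le e^{-cv}$, and (\ref{E:ES}) yields
\[
\bE S\le C\exp\{-(1-\theta)T\log R/\log g_\theta\}.
\]
As $\theta\downarrow0$, the coefficient of $-T$ tends to $\gamma$. This proves the upper bound.

\medskip\noindent\textbf{Step 3} (a policy). Now put $\varepsilon=e^{-(1+4\theta)T}$. Since $(1-\theta)(1+4\theta)>1+2\theta$, we can choose $\nu'>\nu$ such that $G'=L+(\ell+h)\nu'$ satisfies
\[
(1-\theta)(1+4\theta)\log G\ge(1+2\theta)\log G' .
\]
Let $\Delta=(p-L)\nu'-\ell>0$, $n_0=\lceil2/\Delta\rceil$ and $b_j=\varepsilon(G')^j$.

The policy has one stage for each $j\ge0$ with $b_j<M$, and starts in stage $0$. In stage $j$ it orders up to $\nu'b_j$ in every period. After $n_0$ consecutive sell-outs in a stage, it switches to $z^\circ$ for good. At the first period without a sell-out the stage \emph{fails}, and the next stage begins. If the last stage fails, the firm never orders again. The stock never exceeds $\max\{\beta,\nu'M\}$.

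In stage $j$ we have $\xi_n\ge-b_j$ and $x_n\le\nu'b_j$. Indeed, this holds initially. By (\ref{E:dyn}), a sell-out gives $x_{n+1}=0$ and
\[
\xi_{n+1}\ge\xi_n-\ell b_j+(p-L)\nu'b_j=\xi_n+\Delta b_j .
\]
A failure gives $x_{n+1}\le\nu'b_j$ and $\xi_{n+1}\ge-Lb_j-(\ell+h)\nu'b_j=-b_{j+1}$. In particular, the switch to $z^\circ$ occurs with no stock and net worth at least $\varepsilon$, which is a solvent state.

Bankruptcy therefore requires every stage to fail. Stage $j$ fails with conditional probability at most $n_0F(\nu'b_j)$, and there are $O(T)$ stages. By Lemma \ref{L:prod},
\[
-\log\bP(\tau<\infty)\ge\frac{\Phi\big((1-\theta)(1+4\theta)T\big)}{\log G'}-O(T)\ge(1+2\theta)v-O(T).
\]
So (\ref{E:starstar}) holds for large $v$.

\medskip\noindent\textbf{Step 4} (its value). Stage $0$ succeeds with probability tending to one. Since $X\ge0$ without bankruptcy and $X\ge-C$ always,
\[
J\ge\tfrac12R^{-n_0}w(\varepsilon)-Ce^{-v}.
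\]
Fix a small $t>0$. For $\zeta\le t$, we have $f(\zeta,D)=g\zeta$ whenever $D>\lambda t$. Hence (\ref{E:rec}) gives $Rw(\zeta)\ge(1-F(\lambda t))\,w(g\zeta)$. Iterating,
\[
w(\varepsilon)\ge w(t)\Big(\frac{1-F(\lambda t)}{R}\Big)^{\lceil\log(t/\varepsilon)/\log g\rceil}.
\]
Here $w(t)>0$, and $F(\lambda t)\to0$ as $t\downarrow0$. Therefore $w(\varepsilon)\ge\varepsilon^{\gamma+o(1)}$, and
\[
J\ge\exp\{-(1+4\theta)(\gamma+o(1))T\}.
\]
Letting $\theta\downarrow0$ proves the lower bound. The last formula of the theorem follows from $\Phi^{-1}(v)\sim\sqrt{2v}$.\eop

\pf{Theorem \ref{T:general}}
The function $\Gamma$ is piecewise linear in $\xi$, with slopes $L$ and $R$. It is nondecreasing in $D$, with slope at most $a$.

We first check that $B$ is nondecreasing with slopes at most $1/\lambda$. This is clear for $d=0$. For $d>0$, direct substitution gives $\Gamma(B(d),d,d)=B(0)$, so $B$ is continuous. Away from kinks, for $x>d$,
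\[
B'(x)=1+\big(B'(x-d)-1+h\big)/R_x\qquad\text{with }R_x\in\{R,L\}.
\]
Either map sends $[0,1/\lambda]$ into itself, and $B'=0$ on $(0,d)$. The claim follows by induction. Moreover, for all $d\ge0$ and $z\ge0$,
\begin{equation}\label{E:B}
\Gamma(B(z),z,d)\le B((z-d)^+),\qquad\text{with equality if }z\ge d .
\end{equation}
For $z<d$ this holds because the left side is $LB(0)+(p-L)z\le B(0)$.

Suppose that $\xi_n\ge B(x_n)$ and $z_n=\max\{x_n,d\}$. Then $B(z_n)=B(x_n)$, and (\ref{E:B}) gives $\xi_{n+1}\ge B(z_n-d)\ge B(x_{n+1})$. So if $\xi\ge B(x)$, this policy keeps the stock bounded and the net worth at least $B(0)$. Hence $V_N\ge-C$.

For an arbitrary policy, redefine $u_n=B(z_n)-\xi_n$. If $u_n\ge0$, then (\ref{E:B}) and the slope bounds give
\[
\xi_{n+1}\le B((z_n-d)^+)-Ru_n+a(D_n-d),\qquad
B(z_{n+1})\ge B((z_n-d)^+)-(D_n-d)/\lambda .
\]
Since $B((z_n-d)^+)\le B(z_n)=\xi_n+u_n$, both inequalities in (\ref{E:two}) hold with $D_n-d$ in place of $D_n$. So Lemma \ref{L:trap} holds with the same replacement. By (\ref{E:gen}), for each $\delta>0$ there are $k$ and $c>0$ such that $u_0\ge\delta$ implies $\bP(\tau\le k)\ge c$.

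The proofs of (\ref{E:pen}) and (\ref{E:floor}) use no property of demand other than the bound on its conditional mean. The same bound gives $R^{-N}\bE W_N\le\xi+p\mu/i-I_N$. Thus $V_N\le CR^N$, and $u_0\ge\delta$ implies $\bE W_N\le-cL^N$ for large $N$.

If $\xi<B(x)$, the last bound applies to every policy, and (\ref{E:floor}) gives the matching lower bound. If $\xi\ge B(x)$, it shows that near-optimal policies have $\limsup u_0\le0$.\eop

\end{document}
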